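# STEIN ESTIMATION THAT PRESERVES THE PROJECTION TO A NON-CONVEX CONE: THE CRITICAL CODIMENSION OF PRINCIPAL COMPONENT ANALYSIS

Claude

*Autonomous unpublished manuscript*

Key Words: cut locus, Hardy inequality, matrix mean, minimaxity, nonlinear regression, Weyl's tube formula.

## ABSTRACT

In a normal linear model with unit variance, dimension $d$ and codimension $m\ge3$, James-Stein shrinkage of the residual is minimax, leaves the least squares fit unchanged, and has risk $d+2$ on the model. We ask when this can be matched for a smooth non-convex cone, with the risk on the model measured in the limit of strong signals. For $n\times p$ matrices of rank $q$, the fit consists of the first $q$ principal components, and we prove that it can be matched if and only if $(n-q)(p-q)\ge q(q+3)/2+3$. Below this value the average gain at strong signals tends to zero. For a cone contained in no half-space, $m=3$ is never enough. For such cones $m\ge4$ is enough under a compactness and transversality condition, which holds for rank one tensors of order at least three. Our estimators are obtained non-constructively and are allowed to lengthen the residual.

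## 1. INTRODUCTION

Takemura and Kuriki (1998) interpreted principal component analysis as Stein shrinkage toward the cone of matrices of rank $q$. Their minimax estimators shrink the projection onto the cone as well as the residual. In practice the leading components are reported as they are, and those authors remark that they were unable to justify this. In this paper we ask whether one can keep the projection, remain minimax, and still obtain the large reduction of risk which is the reason for fitting the model. The answer is governed by a critical codimension that is larger than Stein's number three.

Let $x\in R^N$ be normal with mean $\mu$ and identity covariance matrix, and let $R(\mu,\hat\mu)=\mathrm E\|\hat\mu-\mu\|^2$. An estimator is minimax if its risk never exceeds $N$. Let $\mathcal M$ be a smooth cone of dimension $d$ and codimension $m=N-d$, and let $x_{\mathcal M}$ be the closest point of $\mathcal M$ to $x$. We call $\hat\mu$ *fit-preserving* if

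$$\hat\mu(x)_{\mathcal M}=x_{\mathcal M}\quad\text{for almost every }x.$$

We say that $\mathcal M$ has *full gain* if some fit-preserving estimator satisfies

$$R(\mu,\hat\mu)<N\quad(\mu\in R^N),\qquad \limsup_{\sigma\to\infty}R(\sigma\mu,\hat\mu)\le d+2\quad(\mu\in\mathcal M).\tag{1.1}$$

The limit cannot be below $d$, because the error tangent to $\mathcal M$ is left untouched. We say that $\mathcal M$ has *vanishing gain* if every fit-preserving minimax estimator satisfies

$$\lim_{\sigma\to\infty}\int_K\{N-R(\sigma\mu,\hat\mu)\}\,d\mu=0\quad\text{for every compact }K\subset\mathcal M,\tag{1.2}$$

where $d\mu$ is the volume element of $\mathcal M$. By Fatou's lemma the upper limit in (1.1) then equals $N$ for almost every $\mu\in\mathcal M$.

Our main example is $\mathcal M_q=\{X:n\times p\mid \operatorname{rank}X=q\}$, $1\le q<p\le n$. If $X=\sum_i l_ig_ih_i'$, $l_1\ge\dots\ge l_p$, is the singular value decomposition, then $X_{\mathcal M}=\sum_{i\le q}l_ig_ih_i'$. Thus a fit-preserving estimator has the same first $q$ principal components as the data. We prove that $\mathcal M_q$ has full gain if

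$$m=(n-q)(p-q)\ge \frac{q(q+3)}2+3,\tag{1.3}$$

and vanishing gain otherwise. We also prove that a cone contained in no half-space, with almost everywhere defined projection, has vanishing gain if $m\le3$. Under the compactness and transversality condition of Assumption 3.1 it has full gain if $m\ge4$.

For a linear subspace the critical codimension is three (Stein (1956), James and Stein (1961)). Shrinkage toward convex sets was treated by Bock (1982) and Kuriki and Takemura (2000). Hansen (2016) showed that three restrictions suffice for nonlinear models in a local asymptotic sense. Our results show that exact minimaxity with the fit preserved requires more. For matrix means, minimax estimators adapted to low rank were given by Efron and Morris (1972), Matsuda and Komaki (2015), Matsuda and Strawderman (2022), and Li, Matsuda and Komaki (2024). All of them alter the leading singular values.

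We use the tube coordinates of Takemura and Kuriki (1998). Bounding the attainable gain by means of priors goes back to Blyth (1951), and the connection with Dirichlet integrals of square roots of marginal densities to Brown (1971). The additional ingredient concerns points with several closest points. A marginal density is smooth on the scale of the noise, so near such a point its derivatives in all the competing normal spaces are controlled together. Where these spaces span the radial direction, changes of the residual can imitate shrinkage toward the origin. In our examples this happens on a set of codimension $c$, with $c=1$ or $c=q(q+3)/2$, and the critical codimension is $c+3$.

In Section 2 we give general criteria for full and vanishing gain. In Section 3 we verify them with $c=1$. In Section 4 we treat principal component analysis. Section 5 describes what remains open.

## 2. FIT-PRESERVING ESTIMATION FOR A SMOOTH CONE

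Let $\mathcal M\subset R^N\setminus\{0\}$ be a cone and an embedded $C^\infty$ manifold with $d,m\ge1$. Put $\mathcal M_1=\mathcal M\cap S^{N-1}$ and $s_1(x)=\sup_{u\in\mathcal M_1}u'x$. The letter $C$ denotes constants, which may depend on $\mathcal M$ and on the integer $k$ below.

**Assumption 2.1** *$\mathcal M$ is contained in no closed half-space, and almost every $x$ has a closest point in $\mathcal M$.*

Then $s_1$ is convex and comparable to $\|x\|$. Almost everywhere the closest point is unique and equals $s_1\nabla s_1$. We write $B_\sigma=\{s_1\le\sigma\}$. Let $\Pi_y$ be the orthogonal projection onto the normal space $T_y^\perp$ at $y\in\mathcal M$, and put $\nabla^\perp F(x)=\Pi_{x_{\mathcal M}}\nabla F(x)$.

The *cell* of $y\in\mathcal M$ is

$$V_y=\{e\mid y\text{ is a closest point of }\mathcal M\text{ to }y+e\}.$$

It is a compact convex subset of $T_y^\perp$, and for $e$ in its relative interior the closest point is unique. Let $\rho(y)$ be the radius of the largest ball of $T_y^\perp$ about $0$ contained in $V_y$. This function is homogeneous of degree one and locally bounded away from zero. For $x=y+e$ with $y=x_{\mathcal M}$, put $\rho(x)=\rho(y)$ and let $\delta(x)$ be the distance from $e$ to the relative boundary of $V_y$.

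By the formula of Weyl (1939),

$$dx=J_y(e)\,de\,dy,\qquad J_y(e)=\det(I_d+H(y,e)),\quad e\in V_y,$$

where the second fundamental form $H(y,e)$ is linear in $e$. Since $y$ minimizes the distance, $I_d+H$ is nonnegative definite on $V_y$. Hence $J_y$ is log-concave on $V_y$, and the eigenvalues of $H(y,e)$ are at most $\|e\|/\rho(y)$ in absolute value.

**Assumption 2.2** *The diameter of $V_y$ is at most $C\rho(y)$ for all $y\in\mathcal M$.*

Let $\varphi$ be the standard normal density, $\pi$ a finite prior measure, and $f=\pi*\varphi$. If $g(x)\in T^\perp_{x_{\mathcal M}}$ and $\int f\|g\|^2<\infty$, then

$$\int\{R(\mu,x-g)-N\}\,\pi(d\mu)=\int\big(f\|g\|^2+2g'\nabla^\perp f\big)\,dx.\tag{2.1}$$

This needs no differentiability of $g$.

For a smooth function $F$ and a fixed $A\ge2$ write

$$F^*(x)=F(2x)-F(x),\qquad \mathcal D(F)=\int_{B_A}\rho\,\|\nabla^\perp F\|^2dx,\qquad S_k(F)=\sup_{B_A}\|\nabla^{k+1}F\|^2 .$$

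Our criterion for full gain involves a number $c>0$.

**Condition I($c$)** *There are $A\ge2$ and a compact group $\mathcal G$ of orthogonal transformations preserving $\mathcal M$ with the following property. For each $k\ge1$ there are $C,\tau_0>0$ such that*

$$\int_{B_1}(F^*)^2dx\le C\tau^{-c}\{\mathcal D(F)+\tau^{2k}S_k(F)\}\tag{2.2}$$

*for all $0<\tau<\tau_0$ and all smooth $\mathcal G$-invariant $F$.*

We begin with two tools.

**Lemma 2.1** *Let $D\subset R^\nu$ be a ball of radius $t$, and $D'\subset D$ a ball of radius at least $\beta t$, $\beta>0$. For a polynomial $J$ and a smooth vector valued $G$,*

$$\sup_D|J|\,\sup_D\|G\|^2\le Ct^{-\nu}\int_{D'}\|G\|^2|J|+Ct^{2k}\sup_D|J|\,\sup_D\|\nabla^kG\|^2,$$

*where $C$ depends only on $\nu,\beta,k$ and the degree of $J$.*

**Proof** By Taylor's theorem it suffices to treat polynomials $G$ of degree less than $k$. Rescale $D$ to the unit ball and normalize both suprema on the left to one. The integral is then a positive continuous function of $(G,J,D')$ on a compact set. Q.E.D.

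**Lemma 2.2** *Let Assumptions 2.1 and 2.2 hold. Suppose that $\Omega\subset B_1$ contains a proportion at least $\alpha$ of the $J_y$-mass of $y+V_y$ whenever $\|y\|\le1$. Then*

$$\int_{B_1}(F^*)^2\le \frac C\alpha\Big\{\int_\Omega(F^*)^2+\mathcal D(F)\Big\}.$$

**Proof** For a log-concave probability density on a convex set of diameter $b$, one has $\operatorname{Var}G\le b^2\,\mathrm E\|\nabla G\|^2$ (Ferone, Nitsch and Trombetti (2012), Theorem 1.1). Let $\bar G$ be the $J_y$-mean of $G=F^*$ over each cell. The normal spaces for $x$ and $2x$ coincide, so $\int_{B_1}(G-\bar G)^2\le C\mathcal D(F)$. Also $\int_{B_1}\bar G^2\le\alpha^{-1}\int_\Omega\bar G^2$. The triangle inequality completes the proof. Q.E.D.

The next lemma is a Hardy inequality for marginal densities in which only normal derivatives appear. Put $a=c+5/2$ and $w(x)=(1+\|x\|)^{-a}$. Note that $\mathrm E_\mu w(x)$ is comparable to $w(\mu)$.

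**Lemma 2.3** *Let Assumptions 2.1, 2.2 and Condition I($c$) hold, with $N\ge c+3$. For every compactly supported $\mathcal G$-invariant probability measure $\pi$, with $f=\pi*\varphi$ and $\xi=\nabla^\perp\log f$,*

$$\int w\,d\pi\le C\int f\min(\|\xi\|^2,\delta\|\xi\|)\,dx.$$

**Proof** Denote the two integrals by $W$ and $\mathcal E$. We first show that for small $\tau$

$$\mathcal D(F)\le C\int_{B_A}\min(1,\delta/\tau)\|\nabla^\perp F\|^2+C\tau^{2k}\sup_{B_{2A}}\|\nabla^{k+1}F\|^2.\tag{2.3}$$

Fix $y$ and $e\in V_y$. By convexity, the ball $D'\subset T_y^\perp$ with center $(1-2\tau)e$ and radius $\tau\rho$ lies in the part of $V_y$ where $\delta\ge\tau\rho$. It also lies in the ball $D$ of radius $C\tau\rho$ about $e$. Apply Lemma 2.1 to $\Pi_y\nabla F(y+\cdot)$ and to $J_y$, which is bounded by $C$ on $D$. Integration over $e$ gives

$$\int_{V_y}\|\nabla^\perp F\|^2J_y\le C\int_{V_y\cap\{\delta\ge\tau\rho\}}\|\nabla^\perp F\|^2J_y+C\tau^{2k}\rho^m\sup_{B_{2A}}\|\nabla^{k+1}F\|^2.$$

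On the set $\delta\ge\tau\rho$ we have $\rho\le C\min(1,\delta/\tau)$. Moreover $\rho^m\le C\int_{V_y}J_y$, since $J_y\ge2^{-d}$ for $\|e\|\le\rho/2$. Multiplying by $\rho$ and integrating over $\|y\|\le A$ proves (2.3).

Let $h=\sqrt f$. Each entry of $\nabla^jf/f$ is the posterior mean of a polynomial of degree $j$ in $x-\mu$. The chain rule and Hölder's inequality therefore give

$$\|\nabla^{k+1}h\|^2+f\|\xi\|^{2k+2}\le C\int(1+\|x-\mu\|)^{2k+2}\varphi(x-\mu)\,\pi(d\mu)\le C(1+\|x\|)^aW.\tag{2.4}$$

Let $\sigma\ge1$ and let $\Lambda\ge1$ be large. Apply (2.2) and (2.3) to $F(x)=h(\sigma x)$ with $\tau=1/(\Lambda\sigma)$. By (2.4),

$$\int_{B_\sigma}(h^*)^2\le C\Lambda^c\sigma^{c+2}\Big\{\int_{B_{A\sigma}}\min(1,\Lambda\delta)f\|\xi\|^2+\Lambda^{-2k}\sigma^{N+a}W\Big\}.$$

Considering $\|\xi\|\le\Lambda$ and $\|\xi\|>\Lambda$ separately, we find

$$\min(1,\Lambda\delta)\|\xi\|^2\le\Lambda^2\min(\|\xi\|^2,\delta\|\xi\|)+\Lambda^{-2k}\|\xi\|^{2k+2}.$$

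Using (2.4) again,

$$\int_{B_\sigma}(h^*)^2\le C\sigma^{c+2}\{\Lambda^{c+2}\mathcal E+\Lambda^{c-2k}\sigma^{N+a}W\}.$$

Take $\Lambda=\Lambda_0\sigma^\epsilon$ with $\epsilon=1/(4c+8)$, and fix $k$ with $\epsilon(2k-c)\ge N+a$. Then

$$\int_{B_\sigma}(h^*)^2\le C\sigma^{c+9/4}Q,\qquad Q=\Lambda_0^{c+2}\mathcal E+W/\Lambda_0,$$

with $C$ independent of $\Lambda_0$. Consequently

$$\|h\|_{L^2(B_\sigma)}\le2^{-N/2}\|h\|_{L^2(B_{2\sigma})}+C(\sigma^{c+9/4}Q)^{1/2}.$$

Since $h\in L^2$ and $c+9/4<N$, iteration gives $\int_{B_\sigma}f\le C\sigma^{c+9/4}Q$. Summing over dyadic shells, we obtain $W\le C\int wf\le CQ$. For large $\Lambda_0$ the term $W/\Lambda_0$ is absorbed by the left side. Q.E.D.

**Theorem 2.1** *Under Assumptions 2.1, 2.2 and Condition I($c$), $\mathcal M$ has full gain if $m\ge c+3$.*

**Proof** We construct two estimators and average them.

Let $\mathcal K$ be the set of measurable $g$ with $g(x)\in T_{x_{\mathcal M}}^\perp$ and $\|g(x)\|\le\delta(x)$. Since $\delta\le C\|x\|$, this set is convex and weakly compact in $L^2(\varphi\,dx)$. For finitely supported probability measures $\pi$ put

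$$\Psi(g,\pi)=\int\{R(\mu,x-g)-N+\epsilon_0w(\mu)\}\,\pi(d\mu),$$

where $1/\epsilon_0$ is the constant of Lemma 2.3. This is affine in $\pi$. In $g$ it is convex and, by dominated convergence, norm continuous, hence weakly lower semicontinuous. Under these conditions the minimax theorem of Fan (1953) gives $\min_g\sup_\pi\Psi=\sup_\pi\min_g\Psi$.

Given $\pi$, let $\bar\pi$ be its average over $\mathcal G$. Compute $\xi$ from $\bar\pi$ and take $g=-\min(1,\delta/\|\xi\|)\xi$. This $g$ is equivariant, so $\Psi(g,\pi)=\Psi(g,\bar\pi)$, which is nonpositive by (2.1) and Lemma 2.3. Hence there is $g_0\in\mathcal K$ such that $\hat\mu_0=x-g_0$ satisfies

$$R(\mu,\hat\mu_0)\le N-\epsilon_0w(\mu)\quad\text{for all }\mu.\tag{2.5}$$

The second estimator is a tapered James-Stein rule. Write $x=y+e$ and $s=\|e\|$. For $s_0>0$ let

$$\beta=m-\frac94,\qquad b(s)=\frac{m-2}{1+(s/s_0)^\beta},\qquad\kappa(s)=\min\{1,b(s)/s^2\}.$$

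Let $\chi$ equal $1$ on $[0,1/(18d)]$, equal $0$ on $[1/(9d),\infty)$, and be linear in between. For $\eta'>0$ let $\zeta(y)$ be the indicator of $\rho(y)^{1/4-m}\le\eta'w(y)$. Define

$$\hat\mu_1=y+(1-\phi)e,\qquad\phi=\zeta(y)\,\chi(s/\rho(y))\,\kappa(s).$$

Integration by parts in $s$, as in Lemma 2.3 of Takemura and Kuriki (1998), gives the following unbiased estimator of the risk difference:

$$\widehat{\Delta R}=\phi^2s^2-2\phi\,(m+s\,\partial_s\log J_y)-2s\,\partial_s\phi.$$

Where $\phi>0$ we have $|s\,\partial_s\log J_y|=|\operatorname{tr}H(I_d+H)^{-1}|\le1/8$. Therefore

$$\widehat{\Delta R}\le\phi\Big\{\kappa s^2-2m+\frac14-\frac{2s\kappa'}\kappa\Big\}+2\zeta\kappa\,|s\,\partial_s\chi(s/\rho)|.$$

Where $\kappa=1$, the expression in braces is negative because $s^2\le m-2$. Where $\kappa<1$, it equals $b\{1-2\beta/(m-2)\}-1/4<0$. The last term vanishes unless $s$ is comparable to $\rho$, and it is then at most $Cs_0^\beta\zeta\rho^{1/4-m}\le Cs_0^\beta\eta'w(x)$. Hence

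$$R(\mu,\hat\mu_1)\le N+Cs_0^\beta\eta'w(\mu).\tag{2.6}$$

Now let $x=\sigma\mu+z$ with $\mu\in\mathcal M$, and let $\sigma\to\infty$. Then $e\to\Pi_\mu z$. The factors $\chi$ and $\zeta$ are eventually one, the latter because $m-1/4>a$. Since $\phi e$ is bounded,

$$R(\sigma\mu,\hat\mu_1)\to d+r(s_0),\qquad r(s_0)=\mathrm E\,(1-\kappa(s))^2s^2,$$

where $s^2$ is chi-square with $m$ degrees of freedom. As $s_0\to\infty$, $r(s_0)$ tends to the risk at the origin of the positive part James-Stein estimator, which is less than $2$.

Fix $s_0$ with $r(s_0)<2$. Choose $0<\eta<1$ with $(1-\eta)(d+r(s_0))+\eta N\le d+2$, and then $\eta'$ with $Cs_0^\beta\eta'<\eta\epsilon_0$. By (2.5), (2.6) and convexity of the loss, $\hat\mu=(1-\eta)\hat\mu_1+\eta\hat\mu_0$ satisfies (1.1). Almost everywhere, $\hat\mu_1-y$ is interior to $V_y$ and $\hat\mu_0-y\in V_y$. Thus $\hat\mu-y$ is interior to $V_y$, and $\hat\mu$ is fit-preserving. Q.E.D.

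For the opposite direction put $v_\sigma(x)=(1+\|x\|/\sigma)^{-N-1}$. For $\sigma\ge1$,

$$v_\sigma(x-z)\le v_\sigma(x)(1+\|z\|)^{N+1}.\tag{2.7}$$

**Condition II($c$)** *For all $0<L\le1\le\sigma$ there is a function $f$, whose Fourier transform is supported in a centered ball depending only on $L$, such that*

$$C^{-1}v_\sigma\le f\le Cv_\sigma,\qquad\|\nabla f\|\le \frac{Cv_\sigma}\sigma,\qquad\int\frac{\|\nabla^\perp f\|^2}{v_\sigma}\,dx\le CL^c\sigma^{N-c-2},$$

*with $C$ independent of $L$ and $\sigma$.*

**Theorem 2.2** *Under Assumption 2.1 and Condition II($c$) with $c>0$, $\mathcal M$ has vanishing gain if $m\le c+2$.*

**Proof** Fix $L$. Take a real Schwartz function $\Theta$ whose Fourier transform equals $e^{\|\theta\|^2/2}$ on the ball in the condition, and put $\pi=f*\Theta$. Then $\pi*\varphi=f$. Since $\int\Theta=1$, the gradient bound and (2.7) give $|\pi-f|\le C_Lv_\sigma/\sigma$. For large $\sigma$, therefore, $\pi$ is the density of a finite positive measure.

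Let $x-g$ be fit-preserving and minimax. Then $g(x)\in T^\perp_{x_{\mathcal M}}$ and $\mathrm E_\mu\|g\|^2\le4N$. By (2.1) and the Cauchy-Schwarz inequality,

$$\int f\|g\|^2\le4\int\frac{\|\nabla^\perp f\|^2}f\le CL^c\sigma^{N-c-2}\le CL^c\sigma^d.$$

Since $L$ is arbitrary, $\int v_\sigma\|g\|^2=o(\sigma^d)$.

Let $K\subset\mathcal M$ be compact. The set $\sigma K$ has volume at most $C_Kt^d$ in any ball of radius $t$. Together with (2.7), this gives $\int_{\sigma K}\varphi(x-y)\,dy\le C_Kv_\sigma(x)$. Hence

$$\int_K\mathrm E_{\sigma\mu}\|g\|^2d\mu\le C_K\sigma^{-d}\int v_\sigma\|g\|^2\to0.$$

Finally $0\le N-R\le2(N\,\mathrm E\|g\|^2)^{1/2}$, and (1.2) follows. Q.E.D.

## 3. GEOMETRY OF CONES WITH CRITICAL CODIMENSION FOUR

In this section we verify the two conditions with $c=1$. The second needs no further assumption.

**Lemma 3.1** *Assumption 2.1 implies Condition II(1).*

**Proof** Let $\omega$ be a Schwartz probability density with compactly supported Fourier transform. Put

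$$f_0=(1+s_1/\sigma)^{-N-1},\qquad f(x)=\int f_0(x-Lz)\,\omega(z)\,dz.$$

The support condition is clear, and the pointwise bounds follow from (2.7).

Since $s_1$ is convex and homogeneous, its Hessian is a measure of total variation $Ct^{N-1}$ in the ball of radius $t$. Hence $\nabla f_0$ has total variation at most $C\sigma^{N-2}$, and $\int\|\nabla f-\nabla f_0\|\le CL\sigma^{N-2}$. Now $\nabla f_0$ is parallel to $x_{\mathcal M}$, which is a tangent vector, so $\nabla^\perp f_0=0$. Therefore

$$\int\frac{\|\nabla^\perp f\|^2}{v_\sigma}\le\frac C\sigma\int\|\nabla f-\nabla f_0\|\le CL\sigma^{N-3}.$$

Q.E.D.

**Assumption 3.1** *$\mathcal M_1$ is compact, and for every $u\in\mathcal M_1$ there is $e\in V_u$ such that*

*(a) $I_d+H(u,e)$ is positive definite;*

*(b) $u+e$ has at least one closest point other than $u$, and the tangent space at each such point meets the tangent space at $u$ only in $0$.*

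**Lemma 3.2** *Assumptions 2.1 and 3.1 imply Assumption 2.2 and Condition I(1), with trivial group.*

**Proof** By compactness $\rho(x)$ is comparable to $\|x\|$, which gives Assumption 2.2.

Fix $u_0\in\mathcal M_1$, take $e_0$ as in Assumption 3.1, and let $x_0=u_0+e_0$. By (a), $u_0$ is a nondegenerate maximum of $u'x_0$ on $\mathcal M_1$. Hence there are an open neighborhood $U$ of $u_0$ and a ball $O$ about $x_0$ such that, for $x\in O$, the function $u'x$ has exactly one critical point $u(x)$ in $U$. This point is its maximum on $U$ and is smooth in $x$. Define

$$\psi(x)=u(x)'x-\max_{\tilde u\in\mathcal M_1\setminus U}\tilde u'x.$$

Then $\psi$ is Lipschitz and $\psi(x_0)=0$.

The maximizers $\tilde u$ at $x_0$ are the other closest points. They satisfy $\tilde u'e_0=1-\tilde u'u_0>0$, whereas $u_0'e_0=0$. Maximizers at nearby points are close to this compact set. After shrinking $O$, we may therefore assume that $\psi$ decreases at a rate bounded away from zero in all directions near $e_0$. By (b) we may also assume that

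$$\|\theta\|\le C(\|\Pi_{u(z)}\theta\|+\|\Pi_{\tilde u}\theta\|),\qquad\theta\in R^N,\tag{3.1}$$

for every $z\in O$ and every maximizer $\tilde u$ at a point of $O$.

Let $O'$ be a smaller concentric ball, and let $z\in O'$ with $0<\psi(z)<\tau$. For small $\tau$, the ball $D\subset O$ of radius $C\tau$ about $z$ contains balls $D_+$ and $D_-$ of radius $\tau$ on which $\psi>0$ and $\psi<0$ respectively. Write

$$Z=\tau^{-N}\int_D\|\nabla^\perp F\|^2+\tau^{2k}\sup_D\|\nabla^{k+1}F\|^2.$$

On $D_+$ the projection $\Pi_{x_{\mathcal M}}=\Pi_{u(x)}$ is within $C\tau$ of $\Pi_{u(z)}$. Lemma 2.1 with $J=1$ and $D'=D_+$ gives

$$\sup_D\|\Pi_{u(z)}\nabla F\|^2\le CZ+C\tau^2\sup_D\|\nabla F\|^2.$$

Lemma 2.1 with $D'=D_-$, together with (3.1), gives

$$\sup_D\|\nabla F\|^2\le CZ+C\sup_D\|\Pi_{u(z)}\nabla F\|^2.$$

For small $\tau$ these two inequalities yield

$$\|\nabla F(z)\|^2\le CZ.\tag{3.2}$$

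Consider the layer

$$\Omega=\{sz\mid0<s\le1,\ z\in O',\ s_1(z)=1,\ 0<\psi(z)<\tau\}.$$

Integrating along rays gives $\int_\Omega(F^*)^2\le\int_{2\Omega}\|x\|^2\|\nabla F\|^2$. Apply (3.2) to $F(s\,\cdot)$, $0<s\le2$. For $x\in2\Omega$, this bounds $\|\nabla F(x)\|^2$ by $C$ times the mean of $\|\nabla^\perp F\|^2$ over the ball of radius $C\tau s_1(x)$ about $x$, plus $C\tau^{2k}S_k(F)$, where $A=3$. On that ball $\rho$ and $s_1$ are comparable to $\|x\|$. By Fubini's theorem,

$$\int_\Omega(F^*)^2\le C\{\mathcal D(F)+\tau^{2k}S_k(F)\}.\tag{3.3}$$

It remains to measure the layer. Let $u$ be near $u_0$, and let $e\in T_u^\perp$ be near $e_0$. Along the ray $u+te$ in $O'$ the critical point in $U$ is $u$, so $te\in V_u$ as long as $\psi>0$. Along this ray $\psi$ passes from values above a fixed positive number to negative values. Hence $0<\psi<\tau$ on a segment of length at least $\tau/C$. By (a), $J_u$ is bounded below there if $O$ is small. Thus $\Omega$ contains a proportion at least $\tau/C$ of the cell of $su$, for all $u$ near $u_0$ and $0<s\le1$.

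Finitely many such neighborhoods cover $\mathcal M_1$. The union of the corresponding layers satisfies (3.3), and Lemma 2.2 with $\alpha=\tau/C$ gives (2.2). Q.E.D.

Theorems 2.1 and 2.2 now give the following result.

**Theorem 3.1** *A cone satisfying Assumption 2.1 has vanishing gain if $m\le3$. If it also satisfies Assumption 3.1, it has full gain if $m\ge4$.*

**Example 3.1** Consider the nonlinear regression model

$$\mu_i=\alpha\cos^{N-1}(\theta-i\pi/N),\qquad i=1,\dots,N,\quad N\ge4,$$

with unknown amplitude $\alpha\ne0$ and phase $\theta$. This cone is a nonsingular linear image of the cone over the curve $(\cos^{N-1-j}\theta\,\sin^j\theta)_{0\le j<N}$. It is symmetric, spans $R^N$, and has compact $\mathcal M_1$. By Hermite interpolation, tangent planes at non-proportional points meet only in $0$.

Since $d=2$ and $H(u,e)u=0$, the form $H(u,e)$ is determined by one linear function of $e$. It is therefore nonnegative definite along some ray. Let $e$ be the last point of this ray in $V_u$. Then $u+e$ has a second closest point, since otherwise nondegeneracy would allow the ray to continue in $V_u$. So Assumption 3.1 holds, and the model has full gain if and only if $N\ge6$. A linear model with two parameters needs only $N\ge5$.

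**Example 3.2** Let $\mathcal M$ consist of the rank one tensors in $R^{n_1}\otimes\dots\otimes R^{n_\ell}$, where $\ell\ge3$ and $n_i\ge2$. By symmetry it suffices to consider $u=\epsilon_1\otimes\dots\otimes\epsilon_1$, the $\epsilon_j$ being coordinate vectors. Take $e=\epsilon_2\otimes\dots\otimes\epsilon_2$. For unit vectors $a_i$,

$$(u+e)'(a_1\otimes\dots\otimes a_\ell)=\prod_ia_{i1}+\prod_ia_{i2}\le\max(|a_{31}|,|a_{32}|).$$

The value one is attained only at $u$ and $e$, so these are the closest points. The second product vanishes to order $\ell$ at $u$, so $H(u,e)=0$. The two tangent spaces are spanned by disjoint sets of coordinate tensors. Since $m=\prod n_i-1-\sum(n_i-1)\ge4$, all these cones have full gain.

## 4. THE CRITICAL CODIMENSION FOR PRINCIPAL COMPONENT ANALYSIS

We now take $\mathcal M=\mathcal M_q$, so that $N=np$ and $d=q(n+p-q)$. Put

$$r=q+1,\qquad c=\binom r2+q=\frac{q(q+3)}2.$$

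The number $c$ is the codimension of the set $l_1=\dots=l_r$.

The normal space at $Y=X_{\mathcal M}$ is spanned by the $g_ih_j'$ with $i,j>q$, where $g_1,\dots,g_n$ is an orthonormal basis, and $J_Y=\prod_{i\le q<j}(1-l_j^2/l_i^2)$ (Takemura and Kuriki (1998), Lemma 3.1 and Remark 3.1). The cell $V_Y$ is the operator norm ball of radius $l_q$ in this space. Hence $\rho=l_q$, and Assumptions 2.1 and 2.2 hold. Assumption 3.1 fails, because $J_Y$ vanishes on the whole boundary of the cell. This is the property which those authors call projection regularity.

Let $\mathcal G=O(n)\times O(p)$. A smooth invariant $F$, restricted to diagonal matrices, is a smooth symmetric function of $l\in R^p$, and $\|\nabla^\perp F\|^2=\sum_{j\ge r}(\partial_jF)^2$. Up to a constant, invariant functions are integrated over the chamber $l_1>\dots>l_p>0$ with the polynomial weight

$$J(l)=\prod_il_i^{n-p}\prod_{i<j}(l_i^2-l_j^2)=\prod_il_i^{n+p-2i}\prod_{i<j}(1-l_j^2/l_i^2)\tag{4.1}$$

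(James (1954)).

**Lemma 4.1** *$\mathcal M_q$ satisfies Condition I($c$).*

**Proof** Take $A=5\sqrt p$ and $\tau<1/(2q)$. Let $\Omega$ be the part of $B_1$ where $l_{j+1}\le l_j/2$ for $q\le j<p$. By the formula for $J_Y$, it contains a proportion of each cell bounded away from zero. By Lemma 2.2 it suffices to bound $\int_\Omega(F^*)^2$.

Let $o_i$, $i\le q$, be independent and uniform on $[2(r-i)-1,\,2(r-i)]$, and let $o_r=0$. For $l^0\in2\Omega$ put $z_j=l_j^0/l_r^0$, $j>r$. Define a path for $l_r^0\le t\le2$ by

$$\gamma_i(t)=\max\{l_i^0,\ t(1+\tau o_i)\}\quad(i\le q),\qquad\gamma_r(t)=t,\qquad\gamma_j(t)=tz_j\quad(j>r).$$

It starts at $l^0$ and stays in the part $\Gamma$ of the chamber where $l_1\le4$. Its end point depends only on $o$ and $z$. In particular, for $l\in\Omega$ the paths from $l$ and $2l$ have the same end point.

We claim that for every measurable $G\ge0$

$$\int_{2\Omega}\mathrm E\int_{l_r^0}^2G(\gamma(t))\,dt\;J(l^0)\,dl^0\le C\tau^{-c}\int_\Gamma l_r\,G(l)J(l)\,dl.\tag{4.2}$$

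First compare the weights, using the last form in (4.1). The monomial does not decrease along the path, and the factors with $j>r$ stay in $[3/4,1]$. Let $i<j\le r$. If $\gamma_j=l_j^0$, the factor $1-\gamma_j^2/\gamma_i^2$ is at least its initial value. Otherwise $\gamma_j=t(1+\tau o_j)$, and the factor is at least $\tau/C$ because $o_i-o_j\ge1$. Hence

$$J(l^0)\le C\tau^{-\binom r2}J(\gamma(t)).$$

Next split the integral according to the set $I=\{i\le q\mid\gamma_i(t)>l_i^0\}$, and let $I^c$ be its complement in $\{1,\dots,q\}$. We have $dl^0=(l_r^0)^{p-r}dl_1^0\cdots dl_r^0\,dz$ and $l_r^0\le t$. The map $(l^0_{I^c},o_I,t,z)\mapsto\gamma$ is one-to-one with Jacobian $(\tau t)^{|I|}t^{p-r}$. The remaining variables $(l_I^0,l_r^0,o_{I^c})$ range over a set of measure at most $(2t)^{|I|}t$. The change of variables thus contributes a factor at most $C\tau^{-q}t$. This proves (4.2).

The velocity of the path is bounded, and coordinate $i$ moves only when $\gamma_i\le(1+2q\tau)\gamma_r$. The Cauchy-Schwarz inequality along the two paths and (4.2) give

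$$\int_\Omega(F^*)^2\le C\tau^{-c}\sum_{i=1}^p\int_{\Gamma_i}l_r(\partial_iF)^2J\,dl,\qquad\Gamma_i=\Gamma\cap\{l_i\le(1+2q\tau)l_r\}.\tag{4.3}$$

Since $l_r\le\rho$, the integrals with $i\ge r$ are at most $C\mathcal D(F)$.

Let $i\le q$ and $l\in\Gamma_i$. By symmetry $\partial_iF(l)=\partial_rF(\tilde l)$, where $\tilde l$ is $l$ with coordinates $i$ and $r$ exchanged. The ball $D$ of radius $C\tau l_r$ about $l$ contains $\tilde l$. It also contains the ball $D'$ of radius $\tau l_r$ about $l+3\tau l_r(p,p-1,\dots,1)$, which lies in the chamber. Lemma 2.1, applied to $\partial_rF$ and $J$, gives for small $\tau$

$$(\partial_iF(l))^2J(l)\le C(\tau l_r)^{-p}\int_{D'}(\partial_rF)^2J+C\tau^{2k}S_k(F).$$

Multiply by $l_r$ and integrate over $\Gamma_i$. On $D$ the $r$-th coordinate is comparable to $l_r$. Fubini's theorem therefore bounds the $i$-th integral in (4.3) by $C\{\mathcal D(F)+\tau^{2k}S_k(F)\}$. Q.E.D.

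**Lemma 4.2** *$\mathcal M_q$ satisfies Condition II($c$).*

**Proof** Let $\omega$ be an even Schwartz probability density on $R$ with compactly supported Fourier transform, and let $\chi(t)=\int_{-\infty}^{t/L}\omega$. Define

$$\Phi_t(X)=\prod_{i=1}^p\chi(t-l_i)\chi(t+l_i),\qquad\lambda(t)=\frac1\sigma\Big(1+\frac t\sigma\Big)^{-N-2},\qquad f=\int_0^\infty\lambda(t)\Phi_t\,dt.$$

With $\tilde X=\begin{pmatrix}O&X\\X'&O\end{pmatrix}$ we have $\Phi_t(X)=\chi(t)^{p-n}\det\chi(tI-\tilde X)$. Apart from an additive constant, $\chi(z)$ is an integral of $(e^{i\theta z}-1)/(i\theta)$ against a bounded function supported in $|\theta|\le C/L$. For complex $X$, the operator norm of $e^{i\theta\tilde X}$ is at most $e^{|\theta|\|\operatorname{Im}X\|}$. Thus $\Phi_t$ is entire and

$$|\Phi_t(X)|\le C_{L,t}(1+\|X\|)^{n+p}e^{C\|\operatorname{Im}X\|/L}.$$

By the Paley-Wiener-Schwartz theorem, the Fourier transforms of all $\Phi_t$, and hence that of $f$, are supported in the ball of radius $C/L$.

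For $t\ge l_1$ we have $4^{-p}\le\Phi_t\le1$, and $\int_{l_1}^\infty\lambda$ is comparable to $v_\sigma(X)$. For all $t\ge0$ and every $\nu$,

$$\lambda(t)\le C\sigma^{-1}v_\sigma(X)\{1+(l_1-t)_+\}^{N+2},\qquad\Phi_t\le C_\nu\{1+(l_1-t)_+/L\}^{-\nu}.$$

It follows that $f$ is comparable to $v_\sigma$. The rapid decay of $\omega$ also gives

$$|\partial_j\Phi_t|\le C_\nu L^{-1}\{1+|t-l_j|/L\}^{-\nu}\{1+(l_1-t)_+/L\}^{-\nu}.$$

Since $|t-l_j|+(l_1-t)_+\ge l_1-l_j$, integration in $t$ yields, for every $\nu$,

$$|\partial_jf|\le C_\nu\sigma^{-1}v_\sigma\{1+(l_1-l_j)/L\}^{-\nu}.$$

This proves the gradient bound. After rescaling, it also shows that

$$\int\frac{\|\nabla^\perp f\|^2}{v_\sigma}\le C\sigma^{N-2}\int v_1(X)\{1+\sigma(l_1-l_r)/L\}^{-2\nu}dX.$$

On the set $l_1-l_r\le\epsilon$, the $q$ variables $l_2,\dots,l_r$ are confined to an interval of length $\epsilon$, and $\binom r2$ of the factors $l_i-l_j$ in (4.1) are at most $\epsilon$. So the integral of $v_1$ over this set is at most $C\epsilon^c$. For $2\nu>c$, the last integral above is therefore at most $C(L/\sigma)^c$. Q.E.D.

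Combining these lemmas with Theorems 2.1 and 2.2, we obtain our main result.

**Theorem 4.1** *Let $1\le q<p\le n$.*

*(i) If $(n-q)(p-q)\ge q(q+3)/2+3$, there is an estimator $\hat M$ with the same first $q$ principal components as $X$ such that $R(M,\hat M)<np$ for all $M$, and*

$$\limsup_{\sigma\to\infty}R(\sigma M,\hat M)\le q(n+p-q)+2\quad\text{for every }M\text{ of rank }q.$$

*(ii) Otherwise every minimax estimator with the same first $q$ principal components as $X$ satisfies (1.2). In particular, this upper limit equals $np$ for almost every $M$ of rank $q$.*

The critical codimensions for $q=1,2,3$ are $5,8,12$, and putting $q=0$ in the formula gives Stein's number three. For $q=1$ there is full gain for $6\times2$ and $4\times3$ matrices, and vanishing gain for $5\times2$ and $3\times3$ matrices. The last two have $m=4$, as do the $2\times2\times2$ tensors, which have full gain by Example 3.2.

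**Remark 4.1** The estimator in (i) may be averaged over $\mathcal G$. Convexity of the cells and of the loss, together with Fatou's lemma, shows that the conclusions are retained. The averaged estimator has the form $X_{\mathcal M}+\sum_{j>q}\tilde l_j(l)g_jh_j'$ with $|\tilde l_j|<l_q$.

**Remark 4.2** Part (i) cannot be proved by making the unbiased estimator of the risk difference nonpositive. If $g$ is a locally Lipschitz normal field, then $J_Y\operatorname{div}g$ is the divergence of $J_Yg$ within the cell. Since $J_Y$ vanishes on the boundary,

$$\int_{V_Y}(\|g\|^2-2\operatorname{div}g)J_Y=\int_{V_Y}\|g\|^2J_Y.$$

Thus $\widehat{\Delta R}\le0$ forces $g=0$. This is the difficulty with bounded regions noted in Section 5 of Takemura and Kuriki (1998).

## 5. SOME DISCUSSION

The James-Stein part $\hat\mu_1$ of our estimator is explicit. The correction $\hat\mu_0$, which restores minimaxity, comes from a minimax theorem. We have no formula for it, and no useful estimate of the signal strength at which the limit in (1.1) is approached.

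The correction may also lengthen or turn the residual. Our negative results apply in particular to the estimators $x_{\mathcal M}+(1-\phi)(x-x_{\mathcal M})$ with $0\le\phi\le1$, but our positive results do not produce estimators of this form. We have not determined the codimension needed for full gain within that smaller class.

Finally, we assumed a known variance and a fixed $q$, and we identified $c$ for two families of cones only. In both, $c$ is the codimension of a set on which the normal spaces at the closest points together span the radial direction. Whether this describes the critical codimension of every real algebraic cone is left open.
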